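# Payload of Black-Box Steganographic Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—How much can be hidden from a steganalyzer by a sender who can only run it? The sender holds one cover signal of length $n$, has no model of the cover source, and shares a key with the receiver. The steganalyzer is fixed but arbitrary. We show that the answer turns on whether noise acts before it.

If white Gaussian noise of known variance precedes the steganalyzer, a single polynomial-time scheme conveys $\Omega(n/\log^7 n)$ bits using $O(n^{5/2}\log^3 n)$ queries. Its probability of detection differs from the false alarm probability by $o(1)$. This holds for every steganalyzer, every independent additive attack of bounded power, and every continuous cover source with bounded power and finite spectral inf-entropy rate. Without that noise, exponentially many queries cannot guarantee one bit through a Gaussian attack.

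With the noise, no scheme making $q$ queries can guarantee more than order $\sqrt n+(nq)^{1/3}$ bits. For covers with a white Gaussian component, this cube-root law is sharp when $\sqrt n\ll q\le n$.

*Index Terms*—Steganographic capacity, stego-channel, steganalysis, query complexity, square root law

## I. Introduction

### A. Background

Harmsen and Pearlman [1] asked how much information can be sent past one given steganalyzer. Their model has two distinctive features: the steganalyzer is an arbitrary function, and the signal is corrupted by noise before it is examined. They obtained a general capacity formula and noted that it assumes an encoder which knows the detection function.

A sender rarely has usable knowledge of that kind. More plausibly, it has a copy of the detector that it can run, and one innocent signal drawn from an unknown distribution. Simply adding a message-bearing signal does not give a large payload, since a variance test notices added energy much larger than $\sqrt n$. Searching for a better modification is also problematic. The permissible set has no prescribed shape, so it might lead any search into a dead end.

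The main result of this work is that noise before the steganalyzer rules out such dead ends in a large neighborhood of a typical cover. As a result, *one efficient scheme sends a nearly linear payload past every steganalyzer that it can query*. Table I lists the results. The exact assumptions are given in the theorems.

**TABLE I. Black-Box Payloads**

| Encoder noise | Queries | Payload that can be guaranteed | Thm. |
|---|---|---|---|
| Gaussian | $O(n^{5/2}\log^3n)$ | $\Omega(n/\log^7 n)$, for all regular covers | 2.1 |
| None | $e^{O(n)}$ | Not one bit, under a Gaussian attack | 3.1 |
| Gaussian | any $q$ | At most order $\sqrt n+(nq)^{1/3}$ | 4.1 |
| Gaussian | $\sqrt n\ll q\le n$ | Any $o((nq)^{1/3})$, for covers with a Gaussian component | 4.2 |

### B. Previous Work

Linear payloads are available when the sender can reproduce the cover distribution [2], [3], or when the code is designed for a known steganalyzer [1]. Embedding that perturbs the cover statistics is generally governed by the square root law [4], [5].

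Black-box steganography [6] replaces the cover model by a sampler. Dedić, Itkis, Reyzin and Russell [7] showed that the number of samples must then be exponential in the payload per document. In our setting the entire signal is one document and only one sample is given.

Adversarial embedding [8] uses the gradient of a particular neural steganalyzer, and is evaluated experimentally. Queries to a detector have long been studied as a way to remove watermarks [9]. The closest general theorem we know is that of Zhang et al. [10]. They move through the set accepted by a black-box test using a random walk, and they *assume* that the walk mixes. We make no assumption on the accepted set. We know of no earlier bound showing that polynomially many queries beat the square root law against arbitrary steganalyzers.

Several ingredients are borrowed. The modulation is spread spectrum [11], and the gradient estimate is standard in gradient-free optimization [12]. Conditioning on noisy copies of a point is the idea behind Eldan's stochastic localization, in the form given in [13]. Polynomial approximation of Gaussian-smoothed functions is known under tail or curvature assumptions on the input distribution [14]–[16]. Lemma 2.1 needs no such assumption, because its polynomial depends on the noisy copies. Counting near-critical values through polynomial approximation goes back to Yomdin [17].

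### C. Groundwork

*1) Notation:* Signals lie in $\mathbb R^n$, the Euclidean norm is $|\cdot|$, and the index $n$ is often dropped. The letters $G,G',G_j,\dots$ denote independent standard Gaussian vectors. The tensor of $j$th derivatives of $f$ is $D^jf$, and $\|D^jf\|^2$ is the sum of the squares of its $n^j$ entries. Constants $C$ may change between lines and never depend on $n$ or the steganalyzer. The symbols $O_P$ and $o_P$ denote bounds in probability.

*2) Cover Source:* A sequence of random vectors $U\in\mathbb R^n$ is *power-limited* if $\Pr\{|U|^2\le nP\}\to1$ for some constant $P$. A cover source $S$ is *regular* if it has a density $p_S$ and there are constants $P,\beta$ with

$$\Pr\{|S|^2\le nP,\ \ p_S(S)\le e^{\beta n}\}\to1. \tag{1}$$

The second condition says that the differential spectral inf-entropy rate exceeds $-\infty$. The samples may have any dependence, and the source need not be stationary or ergodic.

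*3) Steganalyzer:* A steganalyzer is any Borel function $g:\mathbb R^n\to\{0,1\}$, with $1$ meaning an alarm. It may be designed with full knowledge of the cover distribution and the hiding scheme, but not of the key. Steganalyzers for different $n$ need not be related.

### D. Channels

We use an additive stego-channel as in [1, Sec. IV]. When $X$ is sent, the steganalyzer examines $Y$ and the decoder receives $Z$, where

$$Y=X+N_e,\qquad Z=Y+N_a.$$

The encoder noise is $N_e\sim\mathcal N(0,\sigma^2I)$. The attack $N_a$ is any power-limited random vector. Each noise is independent of the other, and of the cover, message, key and encoder randomness.

### E. Encoder and Decoder

An $(n,k,q)$ *black-box code* conveys a uniformly distributed $k$-bit message with the help of a shared random key. The cover, message and key are independent.

The encoder sees all three. It evaluates $g$ at no more than $q$ adaptively chosen points, possibly using private randomness, and outputs $X$. These queries are private and do not count as alarms. The decoder sees only $Z$ and the key. Neither party knows $p_S$.

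The probabilities of error, detection and false alarm are

$$\epsilon_n=\Pr\{\text{decoding fails}\},\qquad \delta_n=\Pr\{g(Y)=1\},\qquad \alpha_n=\Pr\{g(S+N_e)=1\}.$$

Running time counts real arithmetic operations, random samples and queries.

## II. Nearly Linear Payload

### A. Secure Payload

*Theorem 2.1 (Black-Box Payload):* Let $\sigma>0$. There is a sequence of $(n,k_n,q_n)$ black-box codes, depending only on $\sigma$ and running in polynomial time, with

$$k_n=\Omega(n/\log^7n),\qquad q_n=O(n^{5/2}\log^3n),$$

and the following property. For every regular cover source, every sequence of steganalyzers and every attack,

$$\epsilon_n\to0,\qquad \delta_n-\alpha_n\to0,\qquad |X-S|^2=o_P(n).$$

In particular, if the false alarm probability vanishes, so do the probabilities of error and detection. The proof occupies Sections II-B through II-F. It uses the parameters

$$J=\lceil\log_2n\rceil,\qquad \rho=J^{-9/8},\qquad b=\frac{\sigma}{4J},\qquad r=\rho b,\qquad \gamma=J^{-27/8}. \tag{2}$$

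Note that $J\rho\to0$ and $\gamma/(\rho r)\to0$.

### B. Standard Results

Write $T_tf(y)=E f(y+\sqrt t\,G)$. For Borel $f$ of at most polynomial growth, Parseval's identity for Hermite polynomials reads

$$E f(y+\sqrt t\,G)^2=\sum_{j\ge0}\frac{t^j}{j!}\,\|D^jT_tf(y)\|^2. \tag{3}$$

The $j$th term is the squared norm of the Hermite component of degree $j$.

Let $u=T_{\sigma^2}g$, so that $u(y)$ is the probability of an alarm when $y$ is sent. Differentiating the Gaussian kernel and applying (3) give

$$\nabla u(y)=\sigma^{-1}E[g(y+\sigma G)G],\qquad \|D^ju(y)\|^2\le j!\,\sigma^{-2j}. \tag{4}$$

*Warren's theorem* [18] states that $m\ge n$ real polynomials of degree at most $J$ in $n$ variables realize at most $(4eJm/n)^n$ sign patterns in $\{+,-\}^m$. The same bound holds for patterns of the conditions "$\ge0$" and "$<0$". To see this, choose one point realizing each pattern and add a sufficiently small positive constant to every polynomial.

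Finally, a ball of radius $R\sqrt d$ in $\mathbb R^d$ has volume at most $(2\pi eR^2)^{d/2}$.

### C. Polynomial Approximation

The first lemma builds a low-degree polynomial from a few noisy copies of a point. The copies locate the point only coarsely, yet the polynomial has almost exactly the right gradient there.

*Lemma 2.1 (Noisy Copies):* Let $s=\sigma^2/(16J)$. To each $v=(v_1,\dots,v_J)\in(\mathbb R^n)^J$ one can assign, measurably, a polynomial $Q_v$ of degree at most $J$ with the following property. For every $y\in\mathbb R^n$, if $v_i=y+\sqrt s\,G_i$, then

$$E|\nabla u(y)-\nabla Q_v(y)|^2\le 6\cdot4^{-J}\sigma^{-2}\le \frac{6}{n^2\sigma^2}.$$

*Proof:* By rescaling, take $\sigma=1$. We estimate the derivatives from the highest order down, using a fresh copy for each order.

Put $f_J=u$. For $i=J,J-1,\dots,1$, suppose that $f_i=u-R_i$, where $R_i$ is a polynomial determined by $v_{i+1},\dots,v_J$. Define

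$$f_i^\flat=T_{1-s}\,g-e^{-s\Delta/2}R_i,$$

where $\Delta$ is the Laplacian and the exponential series terminates on polynomials. Then $T_sf_i^\flat=f_i$. Set

$$A_i=D^if_i^\flat(v_i),\qquad f_{i-1}(x)=f_i(x)-\frac1{i!}A_i[x,\dots,x],$$

and let $Q_v=u-f_0$.

The step from $f_i$ to $f_{i-1}$ subtracts $A_i$ from the $i$th derivative and leaves higher derivatives unchanged. Hence

$$D^if_0(y)=D^if_i(y)-A_i,\qquad D^{l}f_0=D^{l}f_i\quad(l>i).$$

Given $v_{i+1},\dots,v_J$, the tensor $A_i$ has mean $D^if_i(y)$. The variance of each of its entries is given by the terms $j\ge1$ of (3). With $e_i=E\|D^if_0(y)\|^2$, this yields

$$e_i=\sum_{j\ge1}\frac{s^j}{j!}\,e_{i+j}\quad(1\le i\le J),\qquad e_i\le i!\quad(i>J), \tag{5}$$

where the last bound is (4).

The terms of the sum with $i+j>J$ total at most

$$i!\sum_{j>J-i}\binom{i+j}{i}s^j\le i!\,2^i\sum_{j>J-i}(2s)^j\le 2\,i!\,2^i(2s)^{J+1-i}.$$

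In particular every $e_i$ is finite. Let $a=\max_{1\le i\le J}(2s)^ie_i$. Multiplying (5) by $(2s)^i$ gives

$$a\le(e^{1/2}-1)a+2\,J!\,2^J(2s)^{J+1}.$$

Thus $a\le6\,J!\,2^J(2s)^{J+1}$, and $e_1\le a/(2s)\le6(4sJ)^J=6\cdot4^{-J}$. ∎

The second lemma says that the graph of a low-degree map cannot come close to most points.

*Lemma 2.2 (Thin Graphs):* Let $\Psi:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most $J$. The points of $\mathbb R^{2n}$ that have norm at most $3\sqrt n$ and lie within $3\rho\sqrt n$ of the graph of $\Psi$ have volume at most $(CJ\rho)^n$, where $C$ is an absolute constant.

*Proof:* Only graph points of norm at most $6\sqrt n$ matter. The half-open unit lattice cubes that meet this ball lie in the ball of radius $8\sqrt n$, so there are at most $C^n$ of them. Divide each into half-open cubes of side $1/m$, where $m=\lceil1/\rho\rceil$.

Fix a unit cube. For a point $(y,\Psi(y))$ in it, the small cube is determined by which of $2nm$ polynomials are nonnegative at $y$. These have the form $y_i-a$ or $\Psi_i(y)-a$, with $a$ a grid value. By Warren's theorem the graph meets at most $(8eJm)^n$ small cubes in this unit cube.

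The $3\rho\sqrt n$-neighborhood of a small cube lies in a ball of radius $4\rho\sqrt n$, of volume at most $(C\rho^2)^n$. Multiplying the three bounds and using $m\le2/\rho$ proves the claim. ∎

### D. Obstructions

Call a pair $(x,w)$ *obstructed* if there are $y\in\mathbb R^n$ and $\lambda\in[-n,n]$ with

$$|y-x|<r\sqrt n,\qquad |\lambda\nabla u(y)-w|<\rho\sqrt n. \tag{6}$$

At such a $y$, the direction $w$ is almost normal to the level set of $u$. An encoder trying to move in that direction could be stopped there.

*Theorem 2.2 (Obstructions Are Rare):* Let $\sigma>0$, let $S$ be regular, and let $W$ be independent of $S$ and uniform on $[-1,1]^n$. Then $\Pr\{(S,W)\text{ is obstructed}\}\to0$, uniformly over steganalyzers.

*Proof:* Let $\mathcal B$ be the set of obstructed pairs with $|x|^2\le nP$ and $w\in[-1,1]^n$. It is Borel, since the obstructed pairs form an open set. We bound its volume.

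Fix $(x,w)\in\mathcal B$ and take $y,\lambda$ as in (6). Let $l$ be an integer nearest to $\lambda$. Draw copies $v_i=y+\sqrt s\,G_i$. Their average $\bar v$ has law $\mathcal N(y,b^2I)$, because $s/J=b^2$. The differences $d=(v_i-\bar v)_i$ are independent of $\bar v$, and their law does not depend on $y$. Write $Q_{\bar v,d}$ for $Q_v$.

By (4),

$$|l\nabla Q_v(y)-\lambda\nabla u(y)|\le n|\nabla Q_v(y)-\nabla u(y)|+\sigma^{-1}.$$

The right side has bounded second moment by Lemma 2.1, while $\rho\sqrt n\to\infty$. So for large $n$, with probability at least $1/2$,

$$|\bar v-y|\le\tfrac32b\sqrt n,\qquad |l\nabla Q_{\bar v,d}(y)-w|\le2\rho\sqrt n. \tag{7}$$

For any $\bar v,d,l$, consider the map $\Psi(z)=l\nabla Q_{\bar v,d}(\bar v+bz)$. Let $\mathcal E(\bar v,d,l)$ consist of the pairs $(x',w')$ for which $((x'-\bar v)/b,\,w')$ belongs to the set in Lemma 2.2. Its volume is at most $b^n(CJ\rho)^n$.

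When (7) holds, the point $((x-\bar v)/b,w)$ has norm at most $3\sqrt n$. It lies within $\sqrt5\rho\sqrt n$ of the graph point above $(y-\bar v)/b$. Therefore $(x,w)\in\mathcal E(\bar v,d,l)$. Also $|\bar v|\le(\sqrt P+\sigma)\sqrt n$. The density of $\bar v$ is at most $(2\pi b^2)^{-n/2}$, so

$$\frac12\le(2\pi b^2)^{-n/2}\sum_{|l|\le n}E_d\int_{|\bar v|\le(\sqrt P+\sigma)\sqrt n}\mathbf 1\{(x,w)\in\mathcal E(\bar v,d,l)\}\,\mathrm d\bar v .$$

The right side no longer involves $y$ or $\lambda$. Integrate over $(x,w)\in\mathcal B$. The powers of $b$ cancel, leaving

$$\operatorname{vol}(\mathcal B)\le2(2n+1)\big(C(\sqrt P+\sigma)J\rho\big)^n .$$

By (1), the probability of an obstruction is at most $o(1)+e^{\beta n}2^{-n}\operatorname{vol}(\mathcal B)$. This tends to zero because $J\rho\to0$. ∎

### E. Detection Probability

The message will be carried by a vector $W$ that is uniform on $[-1,1]^n$ and independent of $S$. The encoder runs stochastic gradient descent on

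$$F(y)=\frac n2\big(u(y)-u(S)\big)^2-W\cdot(y-S).$$

It starts from $y_0=S$. Using three queries per step, it computes

$$\xi_t=\frac n\sigma\big[g(y_t+\sigma G_t')-g(S+\sigma G_t'')\big]\,g(y_t+\sigma G_t)\,G_t-W,$$

$$y_{t+1}=y_t-\eta\,\xi_t,\qquad \eta=\rho^3n^{-5/2}.$$

Let $L=\lceil n^{5/2}J^3\rceil$. The encoder sends $X=y_\tau$, where $\tau$ is the first $t$ at which one of the following holds:

1. $W\cdot(y_t-S)\ge\gamma n$;
2. $|y_t-S|\ge r\sqrt n$;
3. $t=L$.

It makes at most $3L$ queries.

*Lemma 2.3 (Descent):* Condition on an unobstructed pair $(S,W)$. For large $n$ we have $E(u(X)-u(S))^2\le4\gamma$. Moreover, with probability tending to one uniformly over such pairs,

$$W\cdot(X-S)\ge\gamma n,\qquad |X-S|<r\sqrt n. \tag{8}$$

*Proof:* We have $\nabla F(y)=\lambda\nabla u(y)-W$ with $\lambda=n(u(y)-u(S))\in[-n,n]$. Since the pair is unobstructed,

$$|\nabla F(y_t)|\ge\rho\sqrt n\qquad(t<\tau). \tag{9}$$

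Let $E_t$ denote expectation given the first $t$ steps. By (4) and the definition of $\xi_t$,

$$E_t\xi_t=\nabla F(y_t),\qquad E_t\xi_t\xi_t^{\mathsf T}\preceq Cn^2I,\qquad E_t|\xi_t|^3\le Cn^{9/2}.$$

Also by (4), $\|D^2F\|$ and $\|D^3F\|$ are at most $Cn$ everywhere. The absolute eigenvalues of $D^2F$ therefore sum to at most $Cn^{3/2}$. For $t<\tau$ and large $n$, Taylor's theorem and (9) give

$$\begin{aligned}E_tF(y_{t+1})-F(y_t)&\le-\eta|\nabla F(y_t)|^2+C\eta^2n^{7/2}+C\eta^3n^{11/2}\\&\le-\eta|\nabla F(y_t)|^2+C\eta\rho^3n\\&\le-\tfrac\eta2|\nabla F(y_t)|^2 .\end{aligned} \tag{10}$$

The steps satisfy

$$E\sum_{t<\tau}|\eta\xi_t|^2\le CL\eta^2n^3\le C\sqrt n. \tag{11}$$

So the last step has mean length at most $Cn^{1/4}$. Rule 1 does not hold before that step, and $|W|\le\sqrt n$. Hence $E\,W\cdot(X-S)\le\gamma n+Cn^{3/4}\le2\gamma n$. Summing (10) up to $\tau$ and using $F(S)=0$ gives

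$$\frac n2E\big(u(X)-u(S)\big)^2+\frac\eta2E\sum_{t<\tau}|\nabla F(y_t)|^2\le2\gamma n. \tag{12}$$

This proves the first claim.

From (9) and (12),

$$E\tau\le\frac{4\gamma}{\eta\rho^2}=4J^{9/4}n^{5/2}=o(L).$$

Next, $X-S$ is the sum of $-\eta\sum_{t<\tau}\nabla F(y_t)$ and a martingale whose second moment is bounded by (11). Using (9) and (12) again,

$$E|X-S|\le\frac{4\gamma n}{\rho\sqrt n}+Cn^{1/4}=o(r\sqrt n).$$

By Markov's inequality, rules 2 and 3 hold at time $\tau$ with vanishing probability. This gives (8). ∎

Now $\delta_n=Eu(X)$ and $\alpha_n=Eu(S)$. Theorem 2.2 and Lemma 2.3 therefore give $\delta_n-\alpha_n\to0$ and $|X-S|^2=o_P(n)$.

### F. Error Probability

It remains to define $W$ and the decoder. Let $\ell=J^7$ and $m=\lfloor n/\ell\rfloor$. There are binary codes of constant rate that correct a constant fraction of errors in polynomial time [19]. Use one to map a message of $k_n=\Theta(m)$ bits to a codeword $c\in\{\pm1\}^m$.

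The key consists of uniformly random disjoint blocks $B_1,\dots,B_m\subset\{1,\dots,n\}$ of size $\ell$, and an independent vector $V$ uniform on $[-1,1]^n$. Put $W_i=c_jV_i$ for $i\in B_j$, and $W_i=V_i$ on the remaining coordinates. The decoder computes

$$\hat c_j=\operatorname{sign}\sum_{i\in B_j}V_iZ_i$$

and then corrects errors. Symbol $j$ is correct whenever $\sum_{i\in B_j}W_iZ_i>0$.

Given the message and the blocks, $W$ is uniform on the cube. The descent uses the message and key only through $W$. Hence the pair $(W,Z)$ is independent of the blocks.

The vector $S+N_e+N_a$ is power-limited and independent of $W$, so its inner product with $W$ is $O_P(\sqrt n)$. Together with (8), this shows that with probability tending to one,

$$W\cdot Z\ge\gamma n/2,\qquad |Z|^2\le Cn.$$

Condition on such a pair $(W,Z)$. Each block sum $\sum_{i\in B_j}W_iZ_i$ is obtained by sampling without replacement. Its mean is at least $\gamma\ell/2$ and its variance is at most $C\ell$. By Chebyshev's inequality, each symbol is wrong with probability at most $C/(\gamma^2\ell)=CJ^{-1/4}$.

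The fraction of wrong symbols thus tends to zero in probability, and $\epsilon_n\to0$. This completes the proof of Theorem 2.1. ∎

### G. Geometric Intuition

To stop the encoder, a steganalyzer would need walls facing almost every direction close to almost every cover. The graphs of the maps $\lambda\nabla u$ would then be nearly dense in a region of $\mathbb R^{2n}$. Once a point is known to resolution $b$ through its noisy copies, $u$ can be replaced by a polynomial of degree about $\log n$. The graph of such a polynomial's gradient cannot be dense at the finer resolution $r$. The polynomial is used only in the analysis and is never computed.

## III. Noiseless Channels

We now remove the encoder noise and keep the same class of covers. The construction uses a sparse random permissible set, in the spirit of [7].

*Theorem 3.1 (Noiseless Encoder):* Let $\sigma=0$ and $N_a\sim\mathcal N(0,\sigma_a^2I)$ with $\sigma_a>0$. Fix $\beta>0$. For every sequence of black-box codes with $k_n\ge1$ and $q_n\le e^{\beta n}$, there are a regular cover source and steganalyzers with $\alpha_n=0$ such that

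$$\liminf_{n\to\infty}\,(\epsilon_n+\delta_n)\ge1/2.$$

*Proof:* Divide $[0,1)^n$ into $n^n$ cubes of side $1/n$. Let the permissible set be the union of $\lceil e^{-2\beta n}n^n\rceil$ of them, chosen uniformly at random, and let $S$ be uniform on this set. For every choice, $|S|^2\le n$, $p_S\le e^{2\beta n}$ and $\alpha_n=0$.

Average over the choice. Given $S$, each cube not containing $S$ is permissible with probability at most $2e^{-2\beta n}$.

Run the encoder against a substitute steganalyzer that permits only the cube containing $S$. Given $S$, its queries and output are independent of the other permissible cubes. The probability that any of these points falls in one of those cubes is at most $2(q_n+1)e^{-2\beta n}\to0$.

Outside that event the real run agrees with the substitute run, and it escapes detection only if $|X-S|\le n^{-1/2}$. For such $X$, the laws of $X+N_a$ and $S+N_a$ are within $n^{-1/2}/\sigma_a$ in total variation. A decoder given $S+N_a$ and the key is correct with probability at most $2^{-k_n}\le1/2$.

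So the averaged probability of a correct and undetected transmission is at most $1/2+o(1)$. For each $n$, some permissible set meets this bound. ∎

The cover itself is a secure input for these channels. By [1, Thm. 2.3], their secure capacity is at least $-2\beta-\frac12\log(2\pi e\sigma_a^2)$, which is positive for small $\sigma_a$. Good codes then exist, but queries cannot find them.

## IV. Gaussian Covers

This section relates the payload to the number of queries when $\sigma>0$.

### A. Converse

The steganalyzer below is a variance test about a secret center. Its threshold is blurred, a defense proposed for watermark detectors in [9].

*Theorem 4.1 (Query Bound):* Let $\sigma>0$ and $N_a=0$, and put $D_n=\sqrt n+(nq_n)^{1/3}$. For every sequence of black-box codes with $k_n/D_n\to\infty$, there are a regular cover source $S\sim\mathcal N(\theta_n,I/2)$ and steganalyzers with $\alpha_n\to0$ such that

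$$\liminf_{n\to\infty}\,(\epsilon_n+\delta_n)\ge1.$$

*Proof:* Choose $\omega\to\infty$ with $\omega^2D_n=o(k_n)$. Put $K=\omega D_n$ and $R=2(1+\sigma^2)$.

**Construction:** Let $S$ and $V$ be independent standard Gaussian vectors, and let $c=S+V$. Given $c$, the cover has law $\mathcal N(c/2,I/2)$. Define

$$t(y)=\frac{|y|^2-2y\cdot c+(1-\sigma^2)n}{K}-\omega.$$

Let $[y]$ be $y$ rounded to the grid $(n+q)^{-1}\mathbb Z^n$. Attach an independent standard logistic variable $\Lambda_x$ to each grid point $x$. Set $g(y)=1$ exactly when $|[y]|^2>Rn$ or $t([y])>\Lambda_{[y]}$. Until the last step, probabilities are averaged over $(c,\Lambda)$.

For a transmitted signal $X=S+z$, expanding the square shows that on the event $|[Y]|^2\le Rn$,

$$K\big(t([Y])+\omega\big)=|z|^2-2z\cdot V+2z\cdot N_e+O_P(\sqrt n). \tag{13}$$

The error term includes the $O_P(1)$ effect of rounding. For $z=0$ this event has probability tending to one, so (13) shows that the false alarm probability tends to zero.

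**Information from queries:** Let $\mathcal T$ consist of the cover, message, key, encoder randomness and answers. A query whose grid point is repeated, or lies outside the ball, reveals nothing. Any other answer multiplies the posterior density of $V$ by a logistic function of an affine function of $V$. This factor is log-concave.

By the Brascamp–Lieb inequality [20], a density proportional to the standard Gaussian times a log-concave function has covariance at most $I$. So at each informative query, $t$ has posterior variance at most $4Rn/K^2$.

The divergence between Bernoulli laws with log-odds $t$ and $t'$ is at most $(t-t')^2/8$. Taking $t'$ to be the posterior mean of $t$ and using the chain rule,

$$I(V;\mathcal T)\le\frac{qRn}{2K^2}.$$

A law with mean $\mu$ has divergence at least $|\mu|^2/2$ from the standard Gaussian. Hence $\hat V=E[V\mid\mathcal T]$ satisfies

$$E|\hat V|^2\le qRn/K^2\le RK/\omega^3=o(K).$$

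**Large modifications are detected:** The vector $z$ is determined by $\mathcal T$. Given $\mathcal T$, both $z\cdot(V-\hat V)$ and $z\cdot N_e$ are centered with variance at most $C|z|^2$. The right side of (13) is therefore at least $\frac34|z|^2-o_P(K)$. If $|z|^2>2\omega K$, then either $|[Y]|^2>Rn$ or $t([Y])\ge\omega/2-o_P(1)$.

The point $Y$ lands in a queried cell with probability at most $q(\sigma(n+q))^{-n}\to0$. Otherwise $\Lambda_{[Y]}$ is a fresh logistic variable. Thus

$$\Pr\{\text{undetected},\ |z|^2>2\omega K\}\to0.$$

**Small modifications cannot be decoded:** Let $\mathcal A$ be the set of $\nu$ for which $S+\nu$ decodes to the sent message. Its $\mathcal N(0,\sigma^2I)$-probability has mean at most $2^{-k_n}$. By the Cauchy–Schwarz inequality,

$$\Pr\{z+N_e\in\mathcal A\mid\mathcal T\}\le e^{|z|^2/(2\sigma^2)}\Pr\{N_e\in\mathcal A\mid\mathcal T\}^{1/2}.$$

Since $\omega K=o(k_n)$, Jensen's inequality gives

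$$\Pr\{\text{correct},\ |z|^2\le2\omega K\}\le e^{\omega K/\sigma^2}2^{-k_n/2}\to0.$$

So the averaged probabilities of a false alarm and of a correct, undetected transmission both vanish. By Markov's inequality we may fix realizations of $(c,\Lambda)$ with $|c|^2\le3n$ for which both still vanish. The resulting cover source is regular. ∎

Consequently the payload of Theorem 2.1 cannot be guaranteed with $o(n^2/\log^{21}n)$ queries. A positive rate cannot be guaranteed with $o(n^2)$ queries.

### B. Achievability

For moderate query budgets the converse has the right order. The cover is now an arbitrary scene plus white sensor noise, a class that contains the sources of Theorem 4.1.

*Theorem 4.2 (Cube-Root Law):* Let $\sigma>0$, $q_n/\sqrt n\to\infty$, $q_n\le n$ and $k_n=o((nq_n)^{1/3})$. There are $(n,k_n,q_n)$ black-box codes with

$$\epsilon_n\to0,\qquad\limsup_{n\to\infty}\,(\delta_n-\alpha_n)\le0$$

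for every sequence of steganalyzers, every attack, and every cover $S=\Theta+\sigma_sG$, where $\sigma_s>0$ is fixed and $\Theta$ is power-limited and independent of $G$.

The proof is in the Appendix. Its decoder searches over all messages and is not claimed to be efficient.

## V. Previous Work Revisited

### A. Harmsen–Pearlman Secure Capacity

In the Gaussian example of [1], encoder noise only lowers the capacity. For a sender limited to queries, Theorems 2.1 and 3.1 show that it also has the opposite effect. Any fixed positive noise variance changes the guaranteed payload from nothing to $n/\mathrm{polylog}\,n$ bits.

### B. The Square Root Law

Theorem 4.1 preserves the square root law [4], [5] as long as $q=O(\sqrt n)$. For the covers of Theorem 4.2, the law fails against every steganalyzer as soon as $q/\sqrt n\to\infty$. With $n$ queries the threshold is already $n^{2/3}$.

### C. Cachin Security

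Our guarantee is that of [1]: it concerns the steganalyzer that was queried. It does not imply security in the sense of [2], since a different steganalyzer may detect the output. Several steganalyzers that can all be queried are handled by applying Theorem 2.1 to their composite, which raises an alarm when any one of them does.

## VI. Conclusions

When Gaussian noise precedes a fixed steganalyzer, the ability to run it is enough to send a nearly linear payload past it. This holds for every regular cover source and needs no model of that source. The encoder noise cannot be dispensed with, and the number of queries is optimal up to a factor of $\sqrt n\,\mathrm{polylog}\,n$.

Three questions remain open. We have not shown that polynomially many queries give a strictly positive rate. The exponent of the query count for a nearly linear payload lies between $2$ and $5/2$. Finally, the proof of Theorem 2.1 needs a cover with a density and does not apply to discrete covers.

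## Appendix: Cube-Root Law Proof

Choose $K\to\infty$ with $k_n=o(K)$ and $K=o((nq)^{1/3})$. Put $\eta=\sqrt{K/(nq)}$. Then

$$\eta\sqrt n\to0,\qquad qn\eta^3\to0,\qquad \eta q\le\sqrt K. \tag{14}$$

The key assigns to each message its own independent standard Gaussian vectors $W_0,\dots,W_{q-1}$. Using those of the sent message, the encoder starts from $y_0=S$ and sets

$$a_t=2g\Big(y_t+\tfrac{\sigma}{\sqrt2}(G_t+G_t')\Big)-1,\qquad y_{t+1}=y_t+\eta(W_t-a_tG_t).$$

It sends $X=y_q$. Given the past, $a_tG_t$ has mean $\sqrt2\,\sigma\nabla u(y_t)$.

**One step:** Averaging $u(y_{t+1})$ over $W_t$ gives $h(-a_tG_t)$, where $h(x)=T_{\eta^2}u(y_t+\eta x)$. Split $h$ into its even and odd parts. Since $a_t=\pm1$, the even part contributes exactly $T_{2\eta^2}u(y_t)$ to the mean. By (3) and (4), the odd part equals $\eta x\cdot\nabla T_{2\eta^2}u(y_t)$ up to $O(\eta^3)$ in Gaussian $L^2$.

By (4), $|\nabla\Delta u|\le C\sqrt n$ and $|\Delta^2u|\le Cn$. The heat equation then gives $T_{2\eta^2}u=u+\eta^2\Delta u+O(\eta^4n)$ and $|\nabla T_{2\eta^2}u-\nabla u|\le C\eta^2\sqrt n$. With $m_t^2=E|\nabla u(y_t)|^2$, it follows that

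$$Eu(y_{t+1})-Eu(y_t)\le\eta^2E\Delta u(y_t)-\sqrt2\,\sigma\eta\, m_t^2+C\eta^3\sqrt n. \tag{15}$$

**The Laplacian term:** We claim that

$$E\Delta u(y_t)\le C\sqrt n\,m_t. \tag{16}$$

This is trivial if $g$ is almost everywhere constant. Otherwise $u^\flat=T_{\sigma^2/2}\,g$ takes values in $(0,1)$.

Condition on $\Theta$ and on $(W_j,G_j)_{j<t}$. Then $y_t-S$ depends only on the answers. The joint density of $S$ and the answers is a Gaussian density times $\prod_{j<t}\pi_j(S)$. Here $\pi_j$ is $u^\flat(y_j+\sigma G_j/\sqrt2)$ or its complement, according to $a_j$.

Let $\zeta$ be the gradient in $S$ of the logarithm of this joint density. The terms $\nabla\log\pi_j$ are martingale differences given $S$. Their conditional second moments equal $|\nabla u^\flat|^2/(u^\flat(1-u^\flat))$, which is at most $2/\sigma^2$ by the first two terms of (3). Hence

$$E|\zeta|^2\le n/\sigma_s^2+2q/\sigma^2\le Cn.$$

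Integration by parts in $S$ gives $E\Delta u(y_t)=-E[\zeta\cdot\nabla u(y_t)]$, and (16) follows.

**Detection probability:** Inserting (16) in (15) and completing the square gives

$$Eu(y_{t+1})-Eu(y_t)\le-\sigma\eta\,m_t^2+C\eta^3n.$$

Summing over $t$ and using (14), we obtain $\delta_n\le\alpha_n+o(1)$ and $\eta\sum_tm_t^2\le C$.

**Error probability:** Write $X-S=\bar W-U-M$, where

$$\bar W=\eta\sum_tW_t,\qquad U=\sqrt2\,\sigma\eta\sum_t\nabla u(y_t),$$

and $M$ is the martingale part of $\eta\sum_ta_tG_t$. Then $|\bar W|^2=K(1+o_P(1))$ and $E|M|^2\le K$. Also $E|U|^2\le C\eta^2q\sum_tm_t^2\le C\sqrt K$.

Given the past, the increments of $\bar W$ and $M$ are independent and centered, each with covariance at most $\eta^2I$. Their running inner product is therefore a martingale, and

$$E(\bar W\cdot M)^2\le Cq(\eta^2K+\eta^4n)=o(K^2).$$

By independence, $\bar W\cdot(S+N_e+N_a)=O_P(\sqrt K)$. Thus $\bar W\cdot Z=K(1+o_P(1))$, and $Z$ is power-limited.

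The decoder selects the message whose vector $\bar W$ has the largest inner product with $Z$. For any unsent message this inner product is, given $Z$, a centered Gaussian with variance $K|Z|^2/n$. The probability that one of them exceeds $K/2$ is at most $o(1)+2^{k_n}e^{-K/C}$, which tends to zero. ∎
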